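# Testing Many Inequality Hypotheses with Oracle Power: A Signed Indicator Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how slack an inequality must be before a test can ignore it at no cost in local power. Suppose $m$ inequalities are locally violated and $s$ are slack by at least $\Delta$ standard errors. Monotone smoothed indicators can match the test that knows the binding set when $\Delta^2$ exceeds $\log(s^2/m)$, and they lose all local power below that level. We determine the corresponding threshold over all tests in the normal model. It is always smaller by a constant factor, and it is attained by a smoothed indicator that takes negative values but has non-negative expectation. Below it, no valid test has nontrivial worst-case local power. The threshold is the value of an obstacle problem in the complex plane. It equals $2\log(s/m)$ when binding inequalities are sparse, and $\pi^{-1}\log(s^2/m)$ when slack ones are few.

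**KEYWORDS:** Many inequalities, Indicator smoothing, Moment selection, Oracle power, Sharp threshold

**JEL SUBJECT AREA:** C1, C4

## 1 Introduction

This paper concerns tests of the hypothesis that all $p$ elements of a mean vector are non-negative. Slack inequalities carry no evidence against this hypothesis, and a good test should disregard them. Chen and Szroeter (2012), henceforth CS, do so by weighting each estimate with a smoothed indicator of its being non-positive. For fixed $p$, their test has the local power of an oracle that knows which inequalities bind and adds up their estimates. When $p$ is large, the small weights left on the slack inequalities accumulate, and the oracle property depends on how slack those inequalities are. CS leave the best choice of smoother open. We ask how much slackness the best smoother needs, and whether any other test needs less.

This paper makes three contributions. First, we find the exact slackness required by the monotone smoothers of CS. Second, we show that monotonicity has a first-order cost. With the CS adjustment term, the mean of each summand is the parameter times the *expected* weight. The weight itself may therefore oscillate in sign, and the oscillation can cancel the drift from slack inequalities. Third, we prove that such smoothers are optimal among all tests and identify the sharp threshold. The resulting test keeps its normal critical value, controls size over the whole null hypothesis and allows correlated estimates.

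We next relate this to earlier work. Selection of binding inequalities is developed by Hansen (2005) and Andrews and Soares (2010). Chernozhukov, Chetverikov and Kato (2019) extend it to large $p$, with cut-offs of order $\sqrt{\log p}$ and power guarantees for the largest violation. The tests of Cox and Shi (2023) and Andrews, Roth and Pakes (2023) disregard inequalities whose slackness tends to infinity with $p$ fixed. Zhao, Small and Su (2019) discard large p-values and condition on the selection. Koning and Bekker (2019) observe in simulations that a few undiscarded slack inequalities can spoil an equally weighted statistic. None of these papers determines the slackness needed for oracle power.

The closest theoretical work is Carpentier, Delattre, Roquain and Verzelen (2021). They find, up to constants, the minimax rate for estimating the smallest of many normal means when the larger means may lie arbitrarily close to it. Their upper bound uses oscillating functions built from Chebyshev polynomials. The parametric rate is lost once the larger means number many more than $\sqrt p$. Our results give the exact gap at which the parametric rate, and the oracle power function itself, return in the testing problem.

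Several tools are borrowed. The lower bound uses the duality between indistinguishable priors and additive statistics, combined with complex analysis, as in Polyanskiy and Wu (2019). Passing between entire functions and subharmonic envelopes by Hörmander's estimate is standard in weighted potential theory. The explicit solutions come from the classical hodograph method for free boundaries.

Section 2 sets up the problem and Section 3 defines the test. Sections 4 and 5 treat size and power, and Section 6 concludes. Appendix A solves two obstacle problems. Appendix B contains the proofs.

## 2 Slackness and Smoothing in Inequality Tests

We observe $X\sim N(\mu,V)$ in $\mathbb R^p$. One may think of $X$ as a vector of standardized estimators, with $\mu$ measured in standard errors. The null hypothesis is $H_0:\mu_j\ge0$ for all $j$. Fix $0<\alpha<1/2$. Let $\phi$, $\Phi$ and $z_\alpha$ denote the standard normal density, distribution function and $\alpha$ quantile.

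Write $p=m+s$ and
$$n=\log(s^2/m),\qquad \beta_p=\frac{\log(s/m)}{n}.$$
Limits are taken as $p\to\infty$ under the following assumptions.

**[D1]** *$V$ is a known correlation matrix with eigenvalues in $[1/C_0,C_0]$, for a fixed $C_0$.*

**[D2]** *$n\to\infty$ and $\beta_p\to\beta\in[-\infty,1/2)$.*

We shall use the identities
$$\sqrt m/s=e^{-n/2},\qquad m/s=e^{-\beta_pn},\qquad \log m=(1-2\beta_p)n. \tag{1}$$
In particular, $n=O(\log m)$ and $m,s\to\infty$.

### 2.1 The Oracle Benchmark

Fix $\lambda>0$ and put $\Delta=\lambda\sqrt n$. Let $\mathcal C(\lambda)$ be the set of $\mu$ for which some index set $M$ satisfies
$$m/2\le|M|\le2m,\quad p-|M|\le2s,\quad -1\le\mu_j\le0\ \ (j\in M),\quad \mu_j\ge\Delta\ \ (j\notin M).$$
This class corresponds to the *core* alternatives of CS, together with their boundary points in $H_0$.

For an index set $N$, let $1_N$ be its indicator vector and $\sigma_N^2=1_N'V1_N$. The oracle rejects when $\sum_{j\in M}X_j<z_\alpha\sigma_M$. Its power is
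$$\Pi(\mu)=\Phi\Big(z_\alpha-\sigma_M^{-1}\sum_{j\in M}\mu_j\Big),$$
which is the local power function in Theorem 4 of CS. If $V=I$ and the violations are equal, the Neyman–Pearson lemma shows that no level $\alpha$ test exceeds it.

### 2.2 The Smoothed Indicator Statistic

For a continuously differentiable weight function $\Psi$, set
$$g(x)=x\Psi(x)-\Psi'(x),\qquad Q_1=\sum_jg(X_j),\qquad Q_2^2=\sum_{i,j}\Psi(X_i)\Psi(X_j)V_{ij}.$$
The CS test rejects when $Q_2>0$ and $Q_1<z_\alpha Q_2$. It uses $\Psi(x)=\Psi_0(hx)$, with a tuner $h\to0$. The fixed function $\Psi_0$ is non-increasing, takes values in $[0,1]$ and is positive at zero. It has a bounded continuous derivative except at finitely many non-zero points. If $\Psi_0$ jumps, their adjustment term replaces $\Psi'$ by a bounded non-positive function that keeps $g$ centered at $\mu_j=0$. We call this the *CS class*.

Let $E_t$ denote expectation for $\xi\sim N(t,1)$, and put $G(t)=E_t\Psi(\xi)$. Stein's identity gives
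$$E_tg(\xi)=tG(t). \tag{2}$$
A non-negative weight that is near one around the origin has $G(\Delta)$ at least of order $\Phi(-\Delta)$. The slack inequalities then add a drift of roughly $se^{-\Delta^2/2}$ or more to $Q_1$. This must be small against the standard deviation $\sqrt m$, which suggests the threshold $\lambda=1$. But (2) also shows that the sign of the drift depends only on $G$, so $\Psi$ need not be non-negative.

## 3 Signed Indicator Class and Test Procedure

Let $\Psi=\Psi_p$ be continuously differentiable. Put $k=g^2+\Psi^2$ and $R=n^{1/4}$. We require $E_tk(\xi)<\infty$ for all $t$, which justifies (2). For some $c>0$ and all large $p$, we also require:

**[S1]** *$G(t)\ge0$ for $t\ge0$.*

**[S2]** *$E_t[(g(\xi)-\xi)^2+(\Psi(\xi)-1)^2]\le e^{-cn}$ for $|t|\le R$.*

**[S3]** *$s\,tG(t)\le\sqrt m\,e^{-cn}$ for $t\ge\Delta$.*

**[S4]** *$sE_tk(\xi)\le me^{-cn}$ for $t\ge\Delta$.*

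**[S5]** *$k(x)\le m^{0.6}$ for $x\ge0$.*

Assumption [S1] replaces monotonicity, and [S2] gives unit weight to nearly binding inequalities. Assumptions [S3] and [S4] remove the drift and the noise of slack ones. The mild bound [S5] allows that noise to be estimated.

Inequalities that are neither nearly binding nor slack by $\Delta$ may add variance that $Q_2$ misses. We guard against this with
$$H=\sum_jk(X_j)1\{X_j>R\},\qquad \Gamma=n\sqrt{H+m^{0.9}}.$$
The test statistic is
$$Q^*=\Phi\big((Q_1+\Gamma)/Q_2\big)\ \text{ if }Q_2>0,\qquad Q^*=1\ \text{ otherwise},$$
and $H_0$ is rejected when $Q^*<\alpha$. The term $\Gamma$ is asymptotically negligible on $\mathcal C(\lambda)$.

## 4 Asymptotic Test Size

**Theorem 1 (Uniform Asymptotic Size).** *Given [D1], [D2], [S1], [S2] and [S5],*
$$\limsup_{p\to\infty}\ \sup_{\mu\ge0}P_\mu(Q^*<\alpha)\le\alpha .$$

The supremum runs over the whole null hypothesis. No gap between binding and slack inequalities is assumed, so a wrong guess of $m$ or $\Delta$ affects only power.

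## 5 Asymptotic Power of the Test

### 5.1 Oracle Power and the Limit of Monotone Smoothing

**Theorem 2 (Oracle Power).** *Given [D1], [D2] and [S1]–[S4],*
$$\sup_{\mu\in\mathcal C(\lambda)}\big|P_\mu(Q^*<\alpha)-\Pi(\mu)\big|\longrightarrow0.$$

Since $\mathcal C(\lambda)$ contains null points, the bound in Theorem 1 is attained under [S1]–[S5].

**Theorem 3 (Threshold for Monotone Smoothers).** *Assume [D2].*

*(1) If $\lambda>1$, some member of the CS class satisfies [S1]–[S5].*

*(2) Let $\lambda<1$, $V=I$ and $\delta>0$. Let $m$ elements of $\mu$ equal $-\delta/\sqrt m$ and the others equal $\Delta$. For every smoother and tuner in the CS class, the rejection probability of the CS test tends to zero.*

In part (2) the oracle has power $\Phi(z_\alpha+\delta)$.

### 5.2 The Sharp Threshold

Write $\zeta=x+iy$, and let $d_\lambda(\zeta)$ be the distance from $\zeta$ to $[\lambda,\infty)$. A subharmonic function $u$ on $\mathbb C$ is a *$(\lambda,\beta)$-potential* if
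$$u(0)=0,\qquad 2u(\zeta)\le\min\{|\zeta|^2,\ d_\lambda(\zeta)^2-\beta\},\qquad 2u\le-1\ \text{ on }[\lambda,\infty). \tag{3}$$
Let $\lambda^*(\beta)$ be the infimum of those $\lambda>0$ for which a potential exists. The constraints weaken as $\lambda$ increases or $\beta$ decreases, so $\lambda^*$ is non-decreasing.

To interpret (3), think of $u$ as the limit of $n^{-1}\log|G(\sqrt n\zeta)|$. The two terms in the minimum reflect the variance of binding and of slack inequalities. The last constraint reflects the drift.

**Theorem 4 (Sharp Threshold).** *Assume [D2].*

*(1) If $\lambda>\lambda^*(\beta)$, there are smoothers satisfying [S1]–[S5]. Hence, under [D1], $Q^*$ has asymptotic size $\alpha$ and oracle power uniformly on $\mathcal C(\lambda)$.*

*(2) Let $\lambda<\lambda^*(\beta)$ and $V=I$, and let $\delta=\delta_p>0$ satisfy $|\log\delta|=o(n)$. For every sequence of tests of asymptotic size at most $\alpha$, there are $\mu\in\mathcal C(\lambda)$, equal to $-\delta/\sqrt m$ on $M$, at which the power is at most $\alpha+o(1)$.*

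Part (2) allows $\delta\to\infty$, in which case the oracle's power tends to one. Worst-case local power thus jumps from trivial to fully efficient at $\lambda^*(\beta)$, and nothing is gained by leaving the smoothed indicator form.

**Theorem 5 (Value of the Threshold).** *Let $\beta_0=8/(12+\pi^2)$.*

*(1) For all $\beta<1/2$, $\ \max\{1/\pi,\,2\beta\}\le\lambda^*(\beta)^2<1$.*

*(2) For $\beta_0\le\beta<1/2$, $\ \lambda^*(\beta)^2=2\beta$.*

*(3) $\lambda^*(0)\le2/\pi$.*

*(4) $\lambda^*(-\infty)^2=\lim_{\beta\to-\infty}\lambda^*(\beta)^2=1/\pi$.*

The table translates these results into critical values of $\Delta^2$, to first order.

| Configuration | Monotone smoothers | All tests |
|---|---|---|
| $m=p^\gamma$, $\ 0<\gamma\le\frac{\pi^2-4}{\pi^2+4}\approx0.42$ | $(2-\gamma)\log p$ | $2(1-\gamma)\log p$ |
| $m$ and $s$ of the same order | $\log p$ | between $\frac1\pi\log p$ and $\frac4{\pi^2}\log p$ |
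| $s=m^{1/2+o(1)}$, $\ s^2/m\to\infty$ | $\log(s^2/m)$ | $\frac1\pi\log(s^2/m)$ |

In the first row, $2\log(s/m)$ is the level at which the expected number of slack estimates falling near zero equals $m$, to exponential order. Their noise is then the only obstacle, and their drift is removed for free. For fixed population slackness, $\Delta^2$ is proportional to the sample size. So in the second row signed weights reach oracle power with at most about 41% of the observations that monotone weights need.

Theorems 1 and 2 extend in two simple ways.

First, suppose $X$ is the normalized mean of $T\to\infty$ normal observations with unit variances. The sample covariance matrix may then replace $V$ in $Q_2$, however large $p$ is. This only multiplies $Q_2^2$ by an independent $\chi^2_{T-1}/(T-1)$ variable.

Second, suppose $X=\mu+V^{1/2}T^{-1/2}\sum_{t\le T}w_t$. Let the elements of the $w_t$ be i.i.d. and standardized, with finite entropy and finite Poincaré constant, as in the simulation designs of CS. Each normalized sum then has relative entropy $O(1/T)$ from the normal law (Artstein, Ball, Barthe and Naor 2004). By Pinsker's inequality, both theorems remain valid when $p=o(T)$.

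## 6 Conclusions

This paper has identified the slackness at which inequalities can be ignored without loss of local power. The CS statistic, with the guard term $\Gamma$, attains this threshold once its weights are required to be non-negative only on average. Monotone weights never attain it.

Some matters remain open. For $-\infty<\beta<\beta_0$ the threshold is characterized and bounded, but we have no closed form. The lower bound is proved at $V=I$, so it is a worst-case statement over [D1]. Marginal variances are taken as known. The optimal smoother comes from an existence argument and depends on $n$, $\beta$ and $\lambda$. We make no claim about its performance in small samples.

## Appendix A. Supplementary Derivation of Two Potentials

Both constructions follow one scheme. A function $\zeta(\cdot)$ maps a parameter domain into the upper half-plane. It is continuous on the closure, as a map into the sphere. It sends the boundary injectively onto the union of $[0,\infty]$ and a curve $L$ joining $0$ to $\infty$. By the boundary correspondence principle, it is conformal onto the region $\Omega$ between them.

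Given an analytic function $P$ of the parameter and a subharmonic quadratic $U$, put $u=\operatorname{Re}P$ on $\Omega$ and $u=U$ on the rest of the upper half-plane. Extend $u$ evenly in $y$. On $\Omega$ we have $u_x-iu_y=dP/d\zeta$.

Suppose $u$ is continuous, $\nabla u=\nabla U$ along $L$, and $u_y\ge0$ on the upper side of $(0,1)\cup(1,\infty)$. Green's formula then shows that $u$ is subharmonic away from $0$ and $1$. These two points are removable by continuity.

### A.1 The Obstacle $U=y^2/2$

For $\tau$ in the first quadrant, let
$$\zeta=\tau\arctan\frac1\tau=\int_0^1\frac{\tau^2\,dt}{\tau^2+t^2},\qquad P=\frac\pi4\Big[\tau+(1-\tau^2)\arctan\frac1\tau\Big]-\frac{\pi^2}8 .$$
The integral shows that $\operatorname{Im}\zeta>0$. Positive $\tau$ map onto $(0,1)$. The points $\tau=it$ with $t>1$ map onto $(1,\infty)$, where $\operatorname{Re}P=-\pi^2/8$. Those with $0<t<1$ map onto
$$L:\quad \zeta=t\operatorname{artanh}t+i\pi t/2 .$$

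Differentiation gives $dP/d\zeta=-\pi\tau/2$. On $L$ this equals $-iy$, so the gradients match. Since $P(0)=0$, the values match too. Moreover $u_y\ge0$ and $u_x<0$ in $\Omega$. Moving horizontally from $L$ gives $u\le y^2/2$. We obtain a subharmonic function $u_1$ with
$$u_1\le y^2/2,\qquad u_1=y^2/2\ \text{ for }x\le0,\qquad u_1=-\pi^2/8\ \text{ on }[1,\infty). \tag{4}$$

### A.2 The Obstacle $U=|\zeta|^2/2$

For $\sigma$ in the quarter disc $\{|\sigma|<1,\ \operatorname{Re}\sigma>0,\ \operatorname{Im}\sigma<0\}$, let
$$\zeta=\frac{1-\sigma^2}{\sqrt{1+\sigma^2}},\qquad P=2\arctan\sigma+\frac{\sigma(1-\sigma^2)}{1+\sigma^2}-\frac\pi2 . \tag{5}$$
Here $0<\arg\zeta<3\pi/4$. The real radius maps onto $[0,1]$. The imaginary radius maps onto $[1,\infty)$, where $\operatorname{Re}P=-\pi/2$. The arc $\sigma=e^{-it}$, $0<t<\pi/2$, maps onto
$$L:\quad \zeta=ie^{-it/2}\sin t\,\sqrt{2/\cos t},$$
along which $|\zeta|$ increases from $0$ to $\infty$.

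We have $P'(\sigma)=4(1+\sigma^2)^{-2}-1=-\zeta\zeta'(\sigma)/\sigma$, so $dP/d\zeta=-\zeta/\sigma$. On $L$ this equals $\bar\zeta$. Since $P(1)=0$, gradients and values match.

With $J=\sigma+1/\sigma$, the derivative of $u$ with respect to $\arg\zeta$ is
$$\operatorname{Im}(\zeta^2/\sigma)=\operatorname{Im}(J-4/J)\ge0,$$
because $\operatorname{Im}J\ge0$. Hence $u_y\ge0$ on the positive axis, and $u$ increases along circles from that axis to $L$. We obtain a subharmonic function $u_2$ with
$$u_2(0)=0,\qquad u_2\le|\zeta|^2/2,\qquad u_2=-\pi/2\ \text{ on }[1,\infty). \tag{6}$$
Also, $|\sigma|<1/2$ implies $|\zeta|<2$. Therefore
$$u_2\ge-\pi/2\quad\text{and}\quad|\nabla u_2|\le2|\zeta|\qquad\text{for }|\zeta|\ge2. \tag{7}$$

## Appendix B. Proofs of Theoretical Results

Throughout, $C$ and $c$ denote positive constants that do not depend on $p$ and may change from line to line. Standard facts on subharmonic functions are in Ransford (1995).

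### B.1 Preliminary Lemmas

**Lemma 1.** *Under [D1], $\operatorname{Var}\sum_jf_j(X_j)\le C_0\sum_j\operatorname{Var}f_j(X_j)$ for all square-integrable $f_j$.*

**Proof.** Expand each $f_j$ in normalized Hermite polynomials of $X_j-\mu_j$. Different degrees are uncorrelated. The polynomials of degree $r\ge1$ have covariance matrix $(V_{ij}^r)$. Its largest eigenvalue is at most $C_0$ by Schur's inequality for entrywise products. ∎

**Lemma 2.** *Let $v$ be subharmonic on $\mathbb C$, with $v\le A(1+|\zeta|^2)$ everywhere and $v\le-\ell$ on $[\lambda,\infty)$, where $0\le\ell\le1$. Then, with $C$ depending only on $A$,*
$$v(\zeta)\le-\ell+C(1+|\zeta|^2)\sqrt{d_\lambda(\zeta)}\qquad\text{when }d_\lambda(\zeta)\le1/2 .$$

**Proof.** Let $\zeta_0$ be the nearest point of the half-line. Consider the unit disc about $\zeta_0$, slit along $[\zeta_0,\zeta_0+1)$. A square root maps it to a half disc, and shows that the circle has harmonic measure at most $C|\zeta-\zeta_0|^{1/2}$ at $\zeta$. Apply the maximum principle. ∎

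The next lemma turns a potential into an entire function. Let $D(z)$ be the distance from $z$ to $[\Delta,\infty)$.

**Lemma 3.** *Let $\beta$ be finite and $\lambda>\lambda^*(\beta)$. There are $c,\rho>0$ and, for all large $n$, an entire function $G$, non-negative on $\mathbb R$, such that*

*(a) $|G(z)-1|\le e^{-cn}$ for $|z|\le\rho\sqrt n$;*

*(b) $|G(z)|\le\exp\{(\tfrac12-c)|z|^2\}$ for $|z|\ge\rho\sqrt n$;*

*(c) $|G(z)|\le\exp\{\tfrac12D(z)^2-\tfrac12\beta n-c(n+|z|^2)\}$ for all $z$;*

*(d) $G(t)\le\exp\{-\tfrac12n-c(n+t^2)\}$ for $t\ge\Delta$.*

**Proof.** *Step 1: a potential with strict margins.* Choose $\eta\in(0,1/3)$ so small that a $(\theta\lambda,\beta)$-potential $u_0$ exists, where $\theta^2=1-2\eta$. Put $u(\zeta)=u_0(\theta\zeta)$ and $d=d_\lambda$. Then
$$2u\le\min\{\theta^2|\zeta|^2,\ \theta^2d^2-\beta\},\qquad 2u\le-1\ \text{ on }[\lambda,\infty).$$
For small $r>0$, define
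$$w(\zeta)=\max_{|a|\le2r}\Big\{u(\zeta-a)+\theta^2\big(\operatorname{Re}\bar a\zeta-\tfrac12|a|^2\big)\Big\}-\frac\eta2\operatorname{Re}\zeta^2 .$$
The maximum is over a compact, jointly upper semicontinuous family of subharmonic functions, so $w$ is subharmonic. The expression in braces is at most $\theta^2|\zeta|^2/2$, with equality at $a=\zeta$. Hence
$$w\le\tfrac12(1-\eta)|\zeta|^2\ \text{ everywhere},\qquad w\ge\tfrac12(1-3\eta)|\zeta|^2\ \text{ for }|\zeta|\le2r. \tag{8}$$
Since $y^2\le d^2$, we also have
$$w\le\tfrac12(d^2-\beta)-\tfrac\eta2(d^2+x^2)+Cr(1+|\zeta|).$$
Where $d\le r$, Lemma 2 gives
$$w\le-\tfrac12-\tfrac\eta2(x^2-r^2)+C\sqrt r\,(1+|\zeta|^2).$$
The constants here do not depend on $r$, and $d^2+x^2\ge c(1+|\zeta|^2)$. So we may fix $r$ small enough that
$$w\le\tfrac12(d^2-\beta)-c(1+|\zeta|^2)\ \text{ everywhere},\qquad w\le-\tfrac12-c(1+|\zeta|^2)\ \text{ where }d\le r. \tag{9}$$

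*Step 2: the entire function.* We use Hörmander (1990, Theorem 4.4.2). If $\varphi$ is subharmonic on $\mathbb C$ and $\int|f|^2e^{-\varphi}<\infty$, then $\bar\partial v=f$ has a solution with
$$\int|v|^2e^{-\varphi}(1+|\zeta|^2)^{-2}\le\int|f|^2e^{-\varphi}.$$
Let $\chi$ be smooth, equal to one on $|\zeta|\le r$ and supported in $|\zeta|\le2r$. Take $f=\bar\partial\chi$ and $\varphi=nw$. By (8), the right side is at most $Ce^{-c_0n}$, where $c_0=(1-3\eta)r^2/2$. The function $F=\chi-v$ is entire. Since $w\ge0$ on the support of $\chi$,
$$\int|F|^2e^{-nw}(1+|\zeta|^2)^{-2}\le C.$$

Let $\bar w$ be any of the three upper bounds for $w$ in (8) and (9). On a disc of radius $1/(n(1+|\zeta|))$ about $\zeta$, the function $n\bar w$ varies by $O(1)$. The mean value inequality therefore gives
$$|F(\zeta)|^2\le Cn^2(1+|\zeta|)^6e^{n\bar w(\zeta)},$$
where the third bound is used only for $\zeta\in[\lambda,\infty)$.

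Choose $\rho<r/2$ with $\rho^2\le c_0$. The same argument applies to $v=1-F$, which is analytic on $|\zeta|<r$. It gives $|F-1|^2\le Cn^2e^{-c_0n/2}$ for $|\zeta|\le\rho$.

Now set $G(\sqrt n\zeta)=F(\zeta)\overline{F(\bar\zeta)}$, which is non-negative on $\mathbb R$. The bounds $\bar w$ are even in $y$, and the margins absorb the polynomial factors. This yields (a)–(d). ∎

### B.2 Proof of Theorems 1 and 2

It suffices to consider an arbitrary sequence of parameter values. Let $N$ be a set of indices with $|\mu_j|\le R$, and put
$$\mathcal E=e^{-cn}|N|+\sum_{j\notin N}Ek(X_j).$$
Apply Lemma 1 to $f_j(x)=g(x)-x1\{j\in N\}$, and apply the triangle inequality to the norm $(v'Vv)^{1/2}$. With (2) and [S2], this gives
$$Q_1=\sum_j\mu_jG(\mu_j)+\sigma_NZ+O_p(\sqrt{\mathcal E}),\qquad Q_2=\sigma_N+O_p(\sqrt{\mathcal E}), \tag{10}$$
where $Z$ is standard normal and $\sigma_N^2\ge|N|/C_0$.

*Theorem 1.* Let $\mu\ge0$ and $N=\{j:\mu_j\le R\}$. The normal family has monotone likelihood ratio, so the ratio
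$$E_t[k(\xi);\xi\le R]\,\big/\,E_t[k(\xi);\xi>R]$$
is non-increasing in $t$. At $t=R$, [S2] gives $E_R|k(\xi)-\xi^2-1|\to0$, so the ratio is eventually at most $2$. Therefore $\mathcal E\le e^{-cn}|N|+3EH$.

By Lemma 1 and [S5], $\operatorname{Var}H\le C_0m^{0.6}EH$. Hence $H-EH=o_p(EH+m^{0.9})$, and
$$\Gamma=n\sqrt{EH+m^{0.9}}\,(1+o_p(1)).$$
Thus $\Gamma$ dominates every term of order $O_p(\sqrt{EH})$. The drift in (10) is non-negative by [S1]. So, with probability tending to one,
$$Q_1+\Gamma-z_\alpha Q_2\ge\sigma_N\big(Z-z_\alpha-o_p(1)\big),$$
where the right side is zero if $N$ is empty. Rejection requires the left side to be negative, which proves the theorem.

*Theorem 2.* Let $\mu\in\mathcal C(\lambda)$ and $N=M$. By [S4], $\mathcal E\le4me^{-cn}$. By [S2], [S4] and the normal tail bound, $EH=O(me^{-\sqrt n/3})$. Since $n=O(\log m)$, it follows that $\Gamma=o_p(\sqrt m)$.

For $j\in M$, [S2] gives $G(\mu_j)=1+o(1)$ uniformly, and these $\mu_j$ share one sign. By [S1] and [S3], the remaining drift is $o(\sqrt m)$. So (10) yields
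$$\frac{Q_1+\Gamma}{Q_2}=(1+o_p(1))\Big[Z+(1+o(1))\,\sigma_M^{-1}\sum_{j\in M}\mu_j+o_p(1)\Big].$$
The result follows on passing to subsequences along which $\sigma_M^{-1}\sum_M\mu_j$ converges in $[-\infty,0]$. ∎

### B.3 Proof of Theorem 3

*Part (1).* Choose $\rho>0$ with $\lambda-2\rho>1$. Let $\Psi_0$ be smooth and non-increasing, equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. Take $h=1/(\rho\sqrt n)$. Then [S1] and [S5] are immediate, and [S2] follows from the normal tail bound. Uniformly in $t\ge\Delta$, both $tG(t)$ and $E_tk(\xi)$ are at most $\exp\{-(\lambda-2\rho)^2n/2+o(n)\}$. By (1), this gives [S3] and [S4].

*Part (2).* Each summand satisfies $E_0g(\xi)=0$ and $|g(x)|\le|x|+C$. Hence $|E_tg(\xi)|\le C|t|$ for $|t|\le1$, and the violated inequalities contribute $O_p(\sqrt m)$ to $Q_1$.

The adjustment term is non-positive, so for small $h$,
$$g(x)\ge Y(x):=\tfrac12\Psi_0(0)1\{1\le x\le2\}+x1\{x<0\}.$$
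As $\Delta\to\infty$, we have $E_\Delta Y\sim\frac12\Psi_0(0)\Phi(2-\Delta)$ and $E_\Delta Y^2=O(E_\Delta Y)$. By (1),
$$sE_\Delta Y=\sqrt m\,e^{(1-\lambda^2)n/2+o(n)}.$$
By Chebyshev's inequality, the slack inequalities contribute at least $sE_\Delta Y(1+o_p(1))$. Thus $P(Q_1>0)\to1$. ∎

### B.4 Proof of Theorem 5

*Part (2) and part (3).* Let $a\ge0$, $b>0$ and $\lambda=a+b$. Put
$$\kappa(x)=\int_0^x\min(t_+,a)\,dt,\qquad u(\zeta)=b^2u_1\big((\zeta-a)/b\big)-\kappa(x).$$
By (4), the first term has Laplacian one for $x<a$, while $\kappa''=1_{(0,a)}$. So $u$ is subharmonic. Also $u(0)=0$ and $2u\le y^2-2\kappa(x)\le|\zeta|^2$.

Convexity gives $2\kappa(x)\ge2ax-a^2$, whence $2\kappa(x)+(\lambda-x)_+^2\ge2ab$. Therefore $2u\le d_\lambda^2-2ab$. On $[\lambda,\infty)$ we have $2u\le-(\pi^2b^2/4+a^2+2ab)$. So $u$ is a $(\lambda,\beta)$-potential whenever
$$\beta\le2ab,\qquad \pi^2b^2/4+a^2+2ab\ge1 .$$
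Taking $a=0$ and $b=2/\pi$ proves part (3). Taking $a=b=\sqrt{\beta/2}$ gives $\lambda^*(\beta)^2\le2\beta$ for $\beta\ge\beta_0$.

Conversely, let $u$ be a $(\lambda,\beta)$-potential with $\beta$ finite. The subharmonic function $u+\frac12\operatorname{Re}\zeta^2$ is at most $x^2$ everywhere. On the line $x=\lambda/2$ it is at most $(\lambda^2-2\beta)/4$. The three-lines theorem on $-\epsilon\le x\le\lambda/2$, evaluated at the origin, gives
$$0\le\tfrac\lambda2\epsilon^2+\tfrac\epsilon4(\lambda^2-2\beta).$$
Letting $\epsilon\downarrow0$ yields $\lambda^2\ge2\beta$. This proves part (2), and monotonicity then gives $\lambda^*<1$ throughout.

*The bound $\lambda^2\ge1/\pi$.* Suppose $u$ is a potential with $\ell:=1/(2\lambda^2)>\pi/2$. Then $v(\zeta)=\lambda^{-2}u(\lambda\zeta)$ satisfies $v(0)=0$, $v\le|\zeta|^2/2$, and $v\le-\ell$ on $[1,\infty)$.

Consider (5) on the half disc $\{|\sigma|<1,\ \operatorname{Re}\sigma>0\}$, and let $\omega$ be the harmonic measure of its diameter. The function
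$$v(\zeta(\sigma))-\operatorname{Re}P(\sigma)+(\ell-\pi/2)\,\omega(\sigma)$$
is subharmonic. Its upper limit is non-positive at every boundary point other than $\pm i$, and it is at most $C/|1+\sigma^2|$. The corners at $\pm i$ are right angles, where the Phragmén–Lindelöf principle permits any growth of order below two. So the function is non-positive throughout.

Near $\sigma=1$ we have $\zeta\sim\sqrt2(1-\sigma)$ and $\operatorname{Re}P=O(|\zeta|^2)$. By Hopf's lemma, $\omega\ge c(1-|\sigma|)$ there. Hence $v(\zeta)\le-c|\zeta|$ for small $\zeta$ with $|\arg\zeta|\le\pi/4$. Elsewhere $v\le|\zeta|^2/2$. The mean of $v$ over small circles is therefore negative, contradicting $v(0)=0$. This completes part (1).

*Part (4).* Fix $\eta\in(0,1)$. Let $\chi$ be a smooth, compactly supported function with $0\le\chi\le1$ and $\chi=1$ on $|\zeta|\le2$. By letting it vary slowly in $\log|\zeta|$, we can make $|\zeta||\nabla\chi|+|\zeta|^2|\nabla^2\chi|$ uniformly as small as we please. Put
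$$w=(1-\eta)\big[\chi\,(u_2+\pi/2)-\pi/2\big]+\eta y^2/2 .$$
By (6) and (7), the terms of the distributional Laplacian that involve derivatives of $\chi$ are then less than $\eta$ in absolute value. So $w$ is subharmonic.

Further, $w(0)=0$, $w\le|\zeta|^2/2$, and $w=-(1-\eta)\pi/2$ on $[1,\infty)$. Also, $w-y^2/2$ is bounded above. With $\lambda^2=1/((1-\eta)\pi)$, the function $\lambda^2w(\zeta/\lambda)$ is therefore a $(\lambda,\beta)$-potential for some finite $\beta$. Let $\eta\downarrow0$. ∎

### B.5 Proof of Theorem 4, Part (1)

The conditions weaken as $\lambda$ increases, so by Theorem 5 we may assume $\lambda\le1$. If $\beta=-\infty$, Theorem 5(4) lets us replace it by a finite value that still has $\lambda>\lambda^*(\beta)$. Below we use only $\limsup\beta_p\le\beta$.

Take $G$ from Lemma 3 and define the real smooth function
$$\Psi(x)=\int G(x+iy)\phi(y)\,dy .$$
For each real $t$, this transformation sends $(z-t)^r$ to the $r$th Hermite polynomial in $x-t$. Termwise integration is justified by (b), and gives the identities of Bargmann (1961):
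$$E_t\Psi(\xi)=G(t),\qquad E_t\Psi(\xi)^2=\frac1\pi\int_{\mathbb C}|G(z)|^2e^{-|z-t|^2}.$$
Integration by parts shows that the same transformation sends $zG(z)$ to $g$. Hence
$$E_tk(\xi)=\frac1\pi\int_{\mathbb C}(1+|z|^2)|G(z)|^2e^{-|z-t|^2}, \tag{11}$$
which is finite for all $t$. The expectation in [S2] is the same integral with $G-1$ in place of $G$.

Assumption [S1] holds because $G\ge0$ on $\mathbb R$. Assumption [S3] follows from (d) and (1). For [S4], insert (c) in (11), and use (1) and $D(z)\le|z-t|$.

For [S2], the disc $|z|\le\rho\sqrt n$ contributes $O(ne^{-2cn})$ by (a). Outside it, (b) gives, for $|t|\le R$ and large $n$,
$$|G(z)-1|^2e^{-|z-t|^2}\le4e^{-2c|z|^2+2R|z|}\le4e^{-c|z|^2},$$
so that part is also exponentially small.

For [S5], Cauchy's theorem gives, for any real $a$,
$$\Psi(x)=\frac1{\sqrt{2\pi}}\int G(a+iy)\,e^{(a+iy-x)^2/2}\,dy,$$
and likewise for $g$ with $zG(z)$ in place of $G(z)$. Take $a=(x+\Delta)/2$ for $0\le x\le\Delta$, and $a=x$ for $x>\Delta$. Then (c) and (1) yield
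$$|\Psi(x)|+|g(x)|\le Ce^{\Delta^2/4-\beta n/2}\le Ce^{(1-2\beta)n/4}\le m^{1/4+o(1)}\qquad(x\ge0).\ ∎$$

### B.6 Proof of Theorem 4, Part (2)

Put $\epsilon=\delta/\sqrt m$, which tends to zero, and $\phi_t=\phi(\cdot-t)$. Let $\nu$ be the probability law with density $(1+t-\Delta)^{-2}$ on $[\Delta,\infty)$. Set
$$f=m\phi+\tfrac s2\,\nu*\phi .$$
In the Hilbert space $L^2(dx/f)$, consider the convex set
$$\mathcal K=\big\{\tfrac s2(\nu_0-\nu_1)*\phi:\ \nu_0,\nu_1\text{ finitely supported probability laws on }[\Delta,\infty)\big\}.$$
We show that the distance from $m(\phi_{-\epsilon}-\phi)$ to $\mathcal K$ tends to zero, and then deduce the theorem.

#### 1. A Separating Function

Suppose the distance exceeds some $\eta>0$ along a subsequence. By separation there is a real function $q$ with $\int q^2f=1$ such that $F(z)=\sqrt m\int q(x)\phi(x-z)\,dx$ satisfies
$$\sqrt m\,\big(F(-\epsilon)-F(0)\big)\ge\eta+\frac{s}{2\sqrt m}\sup_{t,t'\ge\Delta}|F(t)-F(t')| . \tag{12}$$
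The function $F$ is entire. For every real $t$, the Cauchy–Schwarz inequality gives $|F(z)|^2\le m\,e^{|z-t|^2}E_tq(\xi)^2$.

We have $E_0q^2\le1/m$ and $\int E_tq^2\,d\nu(t)\le2/s$. Let $t_0$ be the point of $[\Delta,\infty)$ nearest to $z$. Then some $t\in[t_0,t_0+1]$ has $E_tq^2\le2(2+|z|)^2/s$. Consequently
$$|F(z)|^2\le e^{|z|^2},\qquad |F(z)|^2\le2(2+|z|)^2e^{-\beta_pn+(D(z)+1)^2}. \tag{13}$$
The left side of (12) equals $-\delta F'(t_p)$ for some $t_p\in(-\epsilon,0)$, and $|F'(t_p)|\le C$ by (13). Hence
$$|F'(t_p)|\ge\eta/\delta,\qquad \sup_{t\ge\Delta}|F(t)-F(\Delta)|\le C\delta e^{-n/2}. \tag{14}$$

#### 2. The Limiting Potential

Let $u_p(\zeta)=n^{-1}\log|F'(\sqrt n\zeta)|$. By (13) and Cauchy's estimate on unit discs, locally uniformly,
$$2u_p\le\min\{|\zeta|^2,\ d_\lambda^2-\beta\}+o(1).$$
Next apply Lemma 2 to $n^{-1}\log|F(\sqrt n\zeta)-F(\Delta)|$, using (13), (14) and $|\log\delta|=o(n)$. Cauchy's estimate then gives, locally uniformly on $\{d_\lambda<1/4\}$,
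$$u_p\le-\tfrac12+C(1+|\zeta|^2)\sqrt{d_\lambda(\zeta)}+o(1).$$

Let $u$ be the upper semicontinuous regularization of $\limsup u_p$. It is subharmonic or identically $-\infty$, and it satisfies both inequalities in (3).

By (14), $u_p(t_p/\sqrt n)\ge-o(1)$. Apply the mean value inequality on discs of fixed radius about $t_p/\sqrt n$, and then Fatou's lemma. This shows that $u$ has non-negative mean over every disc centered at the origin. Upper semicontinuity gives $u(0)\ge0$, hence $u(0)=0$. So $u$ is a $(\lambda,\beta)$-potential, contradicting $\lambda<\lambda^*(\beta)$.

#### 3. The Power Bound

We may therefore choose $\nu_0,\nu_1$ such that
$$e=m(\phi_{-\epsilon}-\phi)-\tfrac s2(\nu_0-\nu_1)*\phi$$
satisfies $\int e^2/f\to0$. Define two priors under which the $\mu_j$ are independent.

- Under the first, $\mu_j=0$ with probability $m/p$, and otherwise $\mu_j$ has law $(\nu+\nu_0)/2$.
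- Under the second, $\mu_j=-\epsilon$ with probability $m/p$, and otherwise $\mu_j$ has law $(\nu+\nu_1)/2$.

The marginal densities $f_0,f_1$ of $X_j$ satisfy $f_0\ge f/p$ and $f_1-f_0=e/p$. The chi-square divergence between the two laws of $X$ is thus at most
$$\Big(1+p^{-1}\int e^2/f\Big)^p-1\longrightarrow0 .$$

The first prior is supported on $H_0$, so the average rejection probability under the second is at most $\alpha+o(1)$. Since $m,s\to\infty$, the second prior gives probability tending to one to points of $\mathcal C(\lambda)$ that equal $-\delta/\sqrt m$ on $M$. At one of these points the power is at most $\alpha+o(1)$. ∎
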